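# Counting the Second Laws of Single-Shot Quantum Thermodynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For states without energy coherence, $2/\varepsilon$ points of the Lorenz curve certify a Gibbs-preserving transition up to error $\varepsilon$, whatever the size of the system. We determine how many monotones are needed for general states, with a single copy and no catalyst. Suppose that the dimension $d$ is large, $\varepsilon$ is below a universal constant, and the lowest and highest quarters of the spectrum are at least $k_BT\ln(1/\varepsilon)$ apart. The answer is then $(1/\varepsilon)^{\Theta(d^2)}$, with no regularity assumed of the monotones. This is doubly exponential in the number of particles, and it persists when extra work is granted, provided the spectral separation is larger by that amount. For Hamiltonians with two highly degenerate levels, we extend the lower bound to thermal operations, and show that an exactly complete family given by a formula (in the o-minimal sense) needs a number of real parameters quadratic in the degeneracy. Finally, at nonzero temperature, Gibbs-preserving operations admit a finite exactly complete set of monotones only for qubits and for maximally mixed Gibbs states.

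## I. Introduction

Majorization owes its usefulness to a great economy: the existence of a stochastic map between two distributions is decided by comparing two curves in the plane [1]. Blackwell's theorem [2] extends this to pairs of distributions. When the second member of each pair is the Gibbs distribution, one obtains thermomajorization [3,4]. Each point of the curve is then a monotone, or "second law", and a few such points already decide convertibility up to a small error.

Buscemi and Gour [5] introduced relative Lorenz curves for pairs of quantum states and asked how much of this picture survives. They characterized the ordering of the curves by one-parameter families of divergences. Building on Alberti and Uhlmann [6], they also showed that two max-relative entropies decide all Gibbs-preserving transitions of a qubit at nonzero temperature. In higher dimensions the Lorenz curve does not decide convertibility [7,8]. Complete sets of monotones were later found by Gour *et al.* [9] and, for general resource theories, by Takagi and Regula [10]. These sets, however, are indexed by quantum states or tasks rather than by a real number.

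This leaves open whether some better curve, or some other short list of monotones, could restore the classical economy. The obstructions that we know of are qualitative and concern other settings. Gour [11] excluded finite complete sets of a class of entanglement monotones. Datta *et al.* [12] excluded finite complete sets of continuous and faithful monotones in theories with a pure free state, which for thermodynamics means zero temperature. Hack *et al.* [13] showed that even classical majorization needs infinitely many monotones if each must be strictly monotone. Ao *et al.* [14] excluded a single complete monotone beyond qubits.

In this paper we show that no short list exists, even if one tolerates a small constant error and grants additional work. For every Hamiltonian whose spectrum is sufficiently spread out, the least number of monotones is $(1/\varepsilon)^{\Theta(d^2)}$. Up to the constant in the exponent, one cannot improve on assigning a separate monotone to every target state in an $\varepsilon$-net. As applications, we treat macroscopic spin systems, rule out explicit complete families with few parameters for degenerate Hamiltonians, and classify the full-rank Gibbs states that admit a finite complete set.

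The proof realizes inside thermodynamics the "standard example" from the dimension theory of partial orders [15]. We first build it from tuples of twelve states, using a quantum expander [16]. We then encode each tuple in a single state, with error estimates that do not depend on the dimension. The encoding follows the spirit of the Gelfand–Ponomarev reduction of matrix tuples to pairs [17]. Its analysis is a quantitative form of the familiar principle that equality in data processing makes a channel rigid [18,19].

## II. Complete sets of monotones

Consider a Hamiltonian $H$ on $\mathbb C^d$ with eigenvalues $E_1\le\dots\le E_d$ and Gibbs state $\gamma=e^{-H}/\mathcal Z$. Energy and work are measured in units of $k_BT$, and all Schatten norms are unnormalized. We write $\rho\to\rho'$ if some channel (CPTP map) $\Phi$ satisfies $\Phi(\gamma)=\gamma$ and $\Phi(\rho)=\rho'$. A *monotone* is any function $M$ from states to $[-\infty,\infty]$ such that $\rho\to\rho'$ implies $M(\rho)\ge M(\rho')$.

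**Definition 1.** Let $\varepsilon,W\ge0$. We write $\rho\to_{\varepsilon,W}\rho'$ if there is a channel $\Phi$ with
$$\|\Phi(\rho)-\rho'\|_1\le\varepsilon,\qquad \Phi(\gamma)\le e^W\gamma .$$
A set of monotones is *$(\varepsilon,W)$-complete* if $\rho\to_{\varepsilon,W}\rho'$ whenever $M(\rho)\ge M(\rho')$ for all its members. The least size of such a set is denoted by $\mathcal N(\gamma,\varepsilon,W)$.

For $W=0$ the channel is Gibbs-preserving, and $\varepsilon=W=0$ gives the usual, exact notion of completeness. For $W>0$ the condition admits every channel obtained by appending a battery in a state $\xi\le e^W\gamma_B$, applying a joint Gibbs-preserving map, and discarding the battery (see also [20]). Increasing $\varepsilon$ or $W$ can only decrease $\mathcal N$.

Our main result is the following.

**Theorem 1.** *There are universal constants $c,\varepsilon_0>0$ such that the following hold for all $0<\varepsilon\le 1$, $W\ge0$ and integers $n\ge192$.*

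*i) For every $H$, $\ \mathcal N(\gamma,\varepsilon,W)\le(5/\varepsilon)^{d^2}$.*

*ii) If $\varepsilon\le\varepsilon_0$, $n\le d$ and*
$$E_{d+1-n}-E_n\ge W+\ln(1/\varepsilon),\tag{1}$$
*then $\mathcal N(\gamma,\varepsilon,W)\ge(1/\varepsilon)^{cn^2}$.*

*iii) If $H$ has two eigenvalues at distance $\Delta>0$, each of multiplicity at least $n$, then $\mathcal N(\gamma,\varepsilon,0)\ge(1/\varepsilon)^{cn^2}$ for all $\varepsilon$ below a positive constant depending only on $\Delta$. This remains true if the functions are only required not to increase under mixtures of unitaries commuting with $H$.*

When (1) holds with $n=\lfloor d/4\rfloor$, points (i) and (ii) give $\ln\mathcal N=\Theta(d^2\ln(1/\varepsilon))$.

*Remark 1.* Mixtures of energy-conserving unitaries are thermal operations, and thermal operations preserve $\gamma$. Point (iii) therefore also bounds the number of monotones needed for thermal operations, and for every other class between these two extremes.

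*Remark 2.* The theorem counts monotones and does not assert computational hardness. For a given pair of states, approximate convertibility is a semidefinite program.

The upper bound comes from distance monotones, similar to those in [12].

*Proof of point (i).* For each state $\xi$, the function
$$M_\xi(\rho)=-\min_{\Phi(\gamma)=\gamma}\|\Phi(\rho)-\xi\|_1\tag{2}$$
is a monotone. Let $\xi$ range over an $\varepsilon/2$-net of the states. By the usual volume bound, $(1+4/\varepsilon)^{d^2}$ points suffice. If $\xi$ is within $\varepsilon/2$ of $\rho'$, then $M_\xi(\rho)\ge M_\xi(\rho')\ge-\varepsilon/2$ implies $\rho\to_{\varepsilon,0}\rho'$. ∎

All our lower bounds use the following observation, which goes back to Dushnik and Miller [15].

**Lemma 1.** *If $\rho_x\to\rho'_y$ and $\rho_y\to\rho'_x$, no monotone satisfies both $M(\rho_x)<M(\rho'_x)$ and $M(\rho_y)<M(\rho'_y)$. Consequently, if pairs $(\rho_x,\rho'_x)_{x\in X}$ satisfy*
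$$\rho_x\to\rho'_y\ \text{ for all }x\ne y,\qquad \rho_x\not\to_{\varepsilon,W}\rho'_x\ \text{ for all }x,$$
*then $\mathcal N(\gamma,\varepsilon,W)\ge|X|$.*

*Proof.* Otherwise $M(\rho_x)<M(\rho'_x)\le M(\rho_y)<M(\rho'_y)\le M(\rho_x)$. A complete set must contain, for each $x$, a monotone with $M(\rho_x)<M(\rho'_x)$, and these monotones are all distinct. ∎

### The classical case

For comparison, let
$$Q^z(\rho\|\gamma)=\min\{\operatorname{Tr}[A\gamma]:0\le A\le\mathbb 1,\ \operatorname{Tr}[A\rho]\ge1-z\},$$
which parametrizes the relative Lorenz curve [5]. If $\rho$ and $\rho'$ commute with $\gamma$, then $\rho\to_{\varepsilon,0}\rho'$ whenever $Q^z(\rho\|\gamma)\le Q^{z-\varepsilon/2}(\rho'\|\gamma)$ for all $z\in(\varepsilon/2,1)$ [4]. Since $Q^z$ is non-increasing in $z$, this follows from comparing the monotones $-Q^{j\varepsilon/2}$ for integers $1\le j\le2/\varepsilon$. Hence $2/\varepsilon$ monotones suffice for incoherent states in every dimension.

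## III. Encoding statistical models in pairs of states

A *model* is a tuple $\tau=(\tau_1,\dots,\tau_k)$ of $k\ge2$ states on a finite-dimensional space $\mathcal H$. The deficiency of $\tau$ with respect to a model $\tau'$ on $\mathcal H'$ is
$$\delta(\tau,\tau')=\min_{\mathcal E}\max_j\|\mathcal E(\tau_j)-\tau'_j\|_1,$$
where the minimum is over all channels.

Let $\omega=\frac1k\sum_j\tau_j$ and $|u\rangle=k^{-1/2}\sum_j|j\rangle$. We associate to $\tau$ three states on $\mathbb C^k\otimes\mathcal H$:
$$\begin{aligned}
\mu&=\tfrac1k\,\mathbb 1\otimes\omega,\\
\alpha&=\tfrac12\mu+\tfrac1{k(k+1)}\sum_j j\,|j\rangle\langle j|\otimes\omega,\\
\beta&=\tfrac12\mu+\tfrac14|u\rangle\langle u|\otimes\omega+\tfrac1{4k}\sum_j|j\rangle\langle j|\otimes\tau_j .
\end{aligned}$$
Since $\tau_j\le k\omega$, both $\alpha$ and $\beta$ lie between $\mu/2$ and $k\mu$.

Next, fix $\Delta>0$ and put $p=1/(1+e^{\Delta})$. Let $\gamma_\Delta=\operatorname{diag}(1-p,p)$ be the Gibbs state of a qubit with gap $\Delta$, and let $s=p/2k$. With $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$, define on $\mathbb C^2\otimes\mathbb C^k\otimes\mathcal H$
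$$\begin{aligned}
\sigma_\tau&=\gamma_\Delta\otimes\mu,\\
\rho_\tau&=\sigma_\tau+s\big(|+\rangle\langle+|\otimes\alpha-|-\rangle\langle-|\otimes\beta\big),\\
\hat\rho_\tau&=\begin{pmatrix}\alpha/2&\mu/4\\ \mu/4&\beta/2\end{pmatrix},
\end{aligned}$$
where the blocks refer to the basis $|0\rangle,|1\rangle$. The bounds on $\alpha$ and $\beta$ show that these are states and that
$$\rho_\tau\ge\sigma_\tau/2.\tag{3}$$

**Theorem 2.** *Let $\tau$ and $\tau'$ be models with $k$ states, in any finite dimensions.*

*i) If a channel $\mathcal E$ maps $\tau$ to $\tau'$, then $\mathrm{id}\otimes\mathrm{id}\otimes\mathcal E$ maps $\sigma_\tau,\rho_\tau,\hat\rho_\tau$ to $\sigma_{\tau'},\rho_{\tau'},\hat\rho_{\tau'}$.*

*ii) With a constant depending only on $k$ and $\Delta$,*
$$\delta(\tau,\tau')\le C_{k,\Delta}\ \delta\big((\rho_\tau,\sigma_\tau),(\rho_{\tau'},\sigma_{\tau'})\big)^{1/16}.$$

*iii) If a channel $\Phi$ satisfies*
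$$\|\Phi(\hat\rho_\tau)-\hat\rho_{\tau'}\|_1\le\eta,\qquad \operatorname{Tr}\big[(|1\rangle\langle1|\otimes\mathbb 1)\,\Phi(|0\rangle\langle0|\otimes\mu)\big]\le\eta,$$
*then $\delta(\tau,\tau')\le C_k\,\eta^{1/32}$, with a constant depending only on $k$.*

*Remark 3.* By (i) and (ii), $\tau$ can be converted into $\tau'$ if and only if $(\rho_\tau,\sigma_\tau)$ can be converted into $(\rho_{\tau'},\sigma_{\tau'})$. Comparing pairs of quantum states is thus as general as comparing arbitrary finite models.

The proof needs two lemmas. Constants hidden in $O(\cdot)$ never depend on $\mathcal H$, $\mathcal H'$ or the states. In proving the theorem we may assume that the errors are small, since $\delta\le2$ always.

The first lemma says that a channel which preserves a classical label, and also the coherences between its values, must act in the same way for every value. For a channel $\Phi$ from $\mathbb C^r\otimes\mathcal H$ to $\mathbb C^r\otimes\mathcal H'$ and a state $\omega$ on $\mathcal H$, define the *leakage*
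$$\ell_\omega(\Phi)=\sum_{i\ne j}\operatorname{Tr}\big[(|i\rangle\langle i|\otimes\mathbb 1)\,\Phi(|j\rangle\langle j|\otimes\omega)\big].$$

**Lemma 2.** *Let $\omega,\omega'$ be states and $0<\lambda\le K$. Let $T=(T_{ij})$ and $T'=(T'_{ij})$ be Hermitian $r\times r$ block matrices with*
$$T_{ij}=\lambda\omega,\quad T'_{ij}=\lambda\omega'\quad(i\ne j),\qquad -K\omega\le T_{jj}\le K\omega .$$
*If $\|\Phi(T)-T'\|_1\le\eta$ and $\ell_\omega(\Phi)\le\eta\le1$, there is a channel $\mathcal E$ such that $\|\mathcal E(T_{ij})-T'_{ij}\|_1=O(\eta^{1/4})$ for all $i,j$. The constant depends only on $r,\lambda,K$.*

*Proof.* Write a Stinespring isometry of $\Phi$ as $V=\sum_{ij}|i\rangle\langle j|\otimes V_{ij}$, and put $\|F\|_\omega=\|F\omega^{1/2}\|_2$. Then
$$\sum_i\|V_{ij}\|_\omega^2=1,\qquad\sum_{i\ne j}\|V_{ij}\|_\omega^2=\ell_\omega(\Phi)\le\eta .$$
Every block $T_{ab}$ has the form $\omega^{1/2}Z\omega^{1/2}$ with $\|Z\|_\infty\le K$. Hölder's inequality therefore gives
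$$\|\operatorname{Tr}_{\rm env}[F\,T_{ab}\,G^\dagger]\|_1\le K\|F\|_\omega\|G\|_\omega.\tag{4}$$
The $(i,j)$ block of $\Phi(T)$ is $\sum_{ab}\operatorname{Tr}_{\rm env}[V_{ia}T_{ab}V_{jb}^\dagger]$. By (4), all terms with $(a,b)\ne(i,j)$ are $O(\sqrt\eta)$, so
$$\|\operatorname{Tr}_{\rm env}[V_{ii}T_{ij}V_{jj}^\dagger]-T'_{ij}\|_1=O(\sqrt\eta).\tag{5}$$

For $i\ne j$, take the trace and divide by $\lambda$ to get $\operatorname{Tr}[V_{ii}\omega V_{jj}^\dagger]=1+O(\sqrt\eta)$. Hence
$$\|V_{ii}-V_{jj}\|_\omega^2\le2-2\operatorname{Re}\operatorname{Tr}[V_{ii}\omega V_{jj}^\dagger]=O(\sqrt\eta).$$
By (4), replacing $V_{ii}$ and $V_{jj}$ in (5) by $V_{11}$ costs $O(\eta^{1/4})$.

Finally, $\mathcal E(Z)=\sum_a\operatorname{Tr}_{\rm env}[V_{a1}ZV_{a1}^\dagger]$ is a channel, and its terms with $a\ne1$ contribute only $O(\eta)$ to $\mathcal E(T_{ij})$. ∎

**Lemma 3.** *If $\delta((\mu,\alpha,\beta),(\mu',\alpha',\beta'))=\eta$, then $\delta(\tau,\tau')=O(\eta^{1/4})$, with a constant depending only on $k$.*

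*Proof.* Let $\Phi$ attain $\eta$, and put $p_{ij}=\operatorname{Tr}[(|i\rangle\langle i|\otimes\mathbb 1)\Phi(|j\rangle\langle j|\otimes\omega)]$. Trace preservation, and the action of $\Phi$ on $\mu$ and on $\alpha-\mu/2$, give respectively
$$\sum_ip_{ij}=1,\qquad\sum_jp_{ij}=1+O(\eta),\qquad\sum_jj\,p_{ij}=i+O(\eta).$$
It follows that
$$\ell_\omega(\Phi)\le\sum_{ij}(i-j)^2p_{ij}=\sum_ii^2-2\sum_ii^2+\sum_jj^2+O(\eta)=O(\eta).$$
Now apply Lemma 2 to $T=4k\beta$ and $T'=4k\beta'$. The off-diagonal blocks of $T$ equal $\omega$, and its diagonal blocks equal $3\omega+\tau_j$. The resulting channel therefore maps each $\tau_j$ to within $O(\eta^{1/4})$ of $\tau'_j$. ∎

*Proof of Theorem 2.* Point (i) holds by linearity.

For (ii), let $\Phi$ attain the deficiency $\eta$ between the two pairs, and let $P_\pm=|\pm\rangle\langle\pm|\otimes\mathbb 1$. Since $\operatorname{Tr}[P_+(\rho_{\tau'}-\sigma_{\tau'})]=s$,
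$$\begin{aligned}1-\frac{2\eta}s&\le\frac1s\operatorname{Tr}[P_+\Phi(\rho_\tau-\sigma_\tau)]\\
&=1-\operatorname{Tr}[P_-\Phi(|+\rangle\langle+|\otimes\alpha)]-\operatorname{Tr}[P_+\Phi(|-\rangle\langle-|\otimes\beta)].\end{aligned}$$
Because $\alpha,\beta\ge\mu/2$, the leakage in the basis $|\pm\rangle$ satisfies $\ell_\mu(\Phi)\le4\eta/s$.

In this basis, $\rho_\tau$ has off-diagonal blocks $(\frac12-p)\mu$, with $p<\frac12$, and diagonal blocks $\frac12\mu+s\alpha$ and $\frac12\mu-s\beta$. Lemma 2 yields a channel mapping $(\mu,\alpha,\beta)$ to $(\mu',\alpha',\beta')$ with error $O(\eta^{1/4})$. Lemma 3 then gives (ii).

For (iii), let $Q=\Phi^\dagger(|1\rangle\langle1|\otimes\mathbb 1)$, with blocks $Q_{ij}$. By assumption $\operatorname{Tr}[Q_{00}\mu]\le\eta$. The $2\times2$ matrix $(\operatorname{Tr}[Q_{ij}\mu])$ is positive semidefinite, so $|\operatorname{Tr}[Q_{01}\mu]|\le\sqrt\eta$. Therefore
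$$\tfrac12-\eta\le\operatorname{Tr}[Q\hat\rho_\tau]\le\tfrac12k\eta+\tfrac12\sqrt\eta+\tfrac12\operatorname{Tr}[Q_{11}\beta].$$
Since $\beta\ge\mu/2$, we get $\operatorname{Tr}[(\mathbb 1-Q_{11})\mu]=O(\sqrt\eta)$, and thus $\ell_\mu(\Phi)=O(\sqrt\eta)$. Lemma 2, applied to $T=\hat\rho_\tau$, converts the triples with error $O(\eta^{1/8})$. Lemma 3 then gives (iii). ∎

## IV. The lower bounds

We now construct models with the pattern required by Lemma 1. In each of them, most of the states force the channel to transmit part of its input unchanged. The rest of the input supplies a budget, measured in trace norm, for correcting one observable. The budget is enough for every target except one.

We use quantum expanders in the following form. *There is a universal $\kappa>0$ such that, for every $D\ge2$, there are traceless Hermitian contractions $g_1,\dots,g_4$ on $\mathbb C^D$ with*
$$\sum_{i=1}^4\|[g_i,Z]\|_2^2\ge\kappa\,\Big\|Z-\frac{\operatorname{Tr}Z}{D}\mathbb 1\Big\|_2^2\quad\text{for all }Z.\tag{6}$$
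Indeed, Hastings [16] proved that, for independent Haar unitaries $U_1,U_2$, the second eigenvalue of $Z\mapsto\frac14\sum_i(U_iZU_i^\dagger+U_i^\dagger ZU_i)$ tends in modulus to $\sqrt3/2$ in probability. For all large $D$ there are thus unitaries with $\sum_i\|[U_i,Z]\|_2^2\ge0.4\|Z\|_2^2$ for all traceless $Z$. For the finitely many remaining $D$, any pair with trivial commutant gives some positive constant. To obtain (6), take the Hermitian real and imaginary parts of $U_1,U_2$, remove their traces, and divide by two.

Fix $m\ge1$ and $D=2m$. Let $\mathcal B_m$ be the set of Hermitian contractions on $\mathbb C^m$. For $x\in\mathcal B_m$, the matrix
$$S_x=\begin{pmatrix}x&\sqrt{\mathbb 1-x^2}\\ \sqrt{\mathbb 1-x^2}&-x\end{pmatrix}$$
is a traceless Hermitian unitary on $\mathbb C^D$.

Let $0<\theta\le1$ and $t=1-\theta^2/8$, and let $e_1,\dots,e_4$ be the coordinate projectors on $\mathbb C^4$. Define the following traceless Hermitian contractions on $\mathbb C^D\otimes\mathbb C^4$, where $i=1,\dots,4$:
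$$\begin{aligned}
A_0&=\mathbb 1\otimes(e_1-\tfrac14\mathbb 1),&B_0&=0,\\
A_i&=g_i\otimes e_1,&B_i&=\tfrac14\,g_i\otimes\mathbb 1,\\
A_5&=-S_x\otimes e_1+t\,\mathbb 1\otimes(e_2-e_3),\quad&B_5&=\tfrac14\,S_x\otimes\mathbb 1 .
\end{aligned}$$
Let $a(x,\theta)$ be the model formed by the twelve states $(\mathbb 1\pm A_j)/4D$, and let $b(x)$ be the one formed by $(\mathbb 1\pm B_j)/4D$. Both have maximally mixed average.

**Lemma 4.** *There is a universal $c_1>0$ such that, for all $m$, $\theta$ and $x,y\in\mathcal B_m$:*

*i) if $\|x-y\|_2\ge\theta\sqrt m$, a mixture of unitaries maps $a(x,\theta)$ to $b(y)$;*

*ii) $\delta(a(x,\theta),b(x))\ge c_1\theta^2$.*

*Proof.* (i) We have $\|S_x-S_y\|_2^2\ge2\|x-y\|_2^2\ge\theta^2D$. By the parallelogram law,
$$\|S_x+S_y\|_1\le\sqrt D\,\|S_x+S_y\|_2\le D\sqrt{4-\theta^2}\le2tD .$$
Consider $R=\frac13(S_x+S_y)\otimes(e_2+e_3+e_4)$ on the $3D$-dimensional range of $\mathbb 1\otimes(\mathbb 1-e_1)$. It is traceless, with $\|R\|_\infty\le2/3\le t$ and $\operatorname{Tr}R_+\le tD$. The sum of its $l$ largest eigenvalues is therefore at most $t\min\{l,D,3D-l\}$, which is the corresponding sum for $t\,\mathbb 1\otimes(e_2-e_3)$.

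By Uhlmann's majorization theorem [21, Theorem 4.32], a mixture of unitaries on this subspace maps $t\,\mathbb 1\otimes(e_2-e_3)$ to $R$. Extend these unitaries by the identity. The resulting channel fixes $A_0,\dots,A_4$ and maps $A_5$ to $-S_x\otimes e_1+R$.

Follow it by a uniformly random cyclic shift of $\mathbb C^4$, which replaces each $e_l$ by $\mathbb 1/4$. The outputs are $B_0,\dots,B_4$ and $\frac14S_y\otimes\mathbb 1$, as required.

(ii) Let $\mathcal E$ attain $\eta=\delta(a(x,\theta),b(x))$. Then $\|\mathcal E(\mathbb 1)-\mathbb 1\|_1$ and all $\|\mathcal E(A_j)-B_j\|_1$ are at most $4D\eta$. Define channels on $\mathbb C^D$ by $\mathcal F_l(Z)=\operatorname{Tr}_{\mathbb C^4}\mathcal E(Z\otimes e_l)$, and write $\mathcal F=\mathcal F_1$. Up to errors $O(D\eta)$ in trace norm,
$$\mathcal F(\mathbb 1)\approx\mathbb 1,\qquad\mathcal F(g_i)\approx g_i,\qquad\mathcal F(S_x)+S_x\approx t\mathcal F_2(\mathbb 1)-t\mathcal F_3(\mathbb 1).\tag{7}$$

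If $J_\nu$ are Kraus operators of $\mathcal F$, then every Hermitian $g$ satisfies
$$\sum_\nu\|[g,J_\nu]\|_2^2=\operatorname{Tr}[g^2\mathcal F(\mathbb 1)]+\operatorname{Tr}g^2-2\operatorname{Tr}[g\mathcal F(g)].\tag{8}$$
For $g=g_i$, the right-hand side is $O(D\eta)$ by (7). Using (8) for $g=S_x$, and then (6), we obtain
$$2D-2\operatorname{Tr}[S_x\mathcal F(S_x)]=\sum_\nu\|[S_x,J_\nu]\|_2^2\le4\sum_\nu\Big\|J_\nu-\frac{\operatorname{Tr}J_\nu}D\mathbb 1\Big\|_2^2=O(D\eta).$$
Together with the last relation in (7), this gives
$$2D-O(D\eta)\le\operatorname{Tr}[S_x(\mathcal F(S_x)+S_x)]\le2tD+O(D\eta).$$
Hence $\theta^2/8=1-t=O(\eta)$, with a universal constant. ∎

**Lemma 5.** *There is a universal $c_2>0$ such that $\mathcal B_m$ contains a set $X_\theta$ of at least $(c_2/\theta)^{m^2}$ points with pairwise distances $\|x-y\|_2\ge\theta\sqrt m$.*

*Proof.* Let $G$ be a standard Gaussian vector in the $m^2$-dimensional Euclidean space of Hermitian matrices. It is well known that $\mathbb E\|G\|_\infty\le C_0\sqrt m$ for a universal $C_0$ [22]. Thus $G/(2C_0\sqrt m)$ lies in $\mathcal B_m$ with probability at least $1/2$.

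The density of $G$ is at most $(2\pi)^{-m^2/2}$, and the Euclidean unit ball has volume at most $(2\pi e/m^2)^{m^2/2}$. So $G/(2C_0\sqrt m)$ lies in any given ball of radius $\theta\sqrt m$ with probability at most $(2\sqrt e\,C_0\theta)^{m^2}$. The balls around a maximal separated set cover $\mathcal B_m$, and the claim follows. ∎

For the rest of this section let $m=\lfloor n/192\rfloor\ge n/384$ and $q=96m\le n/2$. We apply Theorem 2 with $k=12$. For all our models, $\mu=\mathbb 1/q$ and the encoded states live on $\mathbb C^2\otimes\mathbb C^q$.

*Proof of Theorem 1(ii).* By (1), the $n$ lowest levels and the $n$ highest levels are disjoint. Choose four disjoint groups of $q$ levels, with projectors $\Pi'_0,\Pi_0,\Pi'_1,\Pi_1$ listed in order of non-decreasing energy. Take the first two among the $n$ lowest levels and the last two among the $n$ highest.

Let $\Pi=\Pi_0+\Pi_1$ and $\Pi'=\Pi'_0+\Pi'_1$. Identify each of their ranges with $\mathbb C^2\otimes\mathbb C^q$, so that the subscript is the value of the qubit. For $x\in X_\theta$, place $\rho_x=\hat\rho_{a(x,\theta)}$ on the range of $\Pi$, and $\rho'_x=\hat\rho_{b(x)}$ on the range of $\Pi'$.

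First let $x\ne y$. Lemma 4(i) and Theorem 2(i) give a channel $\Lambda=\mathrm{id}\otimes\mathrm{id}\otimes\mathcal E$ between the two ranges, with $\mathcal E$ unital, such that $\Lambda(\rho_x)=\rho'_y$. By the ordering of the groups, there are numbers $w_0,w_1$ with $\Pi_l\gamma\le w_l\Pi_l$ and $w_l\Pi'_l\le\Pi'_l\gamma$. Hence
$$\Lambda(\Pi\gamma\Pi)\le w_0\Pi'_0+w_1\Pi'_1\le\gamma .$$
It follows that
$$\Phi(Z)=\Lambda(\Pi Z\Pi)+\operatorname{Tr}[(\mathbb 1-\Pi)Z]\ \frac{\gamma-\Lambda(\Pi\gamma\Pi)}{1-\operatorname{Tr}[\Pi\gamma]}$$
is a Gibbs-preserving channel, and so $\rho_x\to\rho'_y$.

Now suppose that a channel $\Phi$ realizes $\rho_x\to_{\varepsilon,W}\rho'_x$. We have $\Pi_0\le\mathcal Ze^{E_n}\gamma$ and $\operatorname{Tr}[\Pi'_1\gamma]\le qe^{-E_{d+1-n}}/\mathcal Z$. By (1),
$$\operatorname{Tr}[\Pi'_1\Phi(\Pi_0/q)]\le e^{W+E_n-E_{d+1-n}}\le\varepsilon .$$
Restrict $\Phi$ to the range of $\Pi$, and follow it by the channel $Z\mapsto\Pi'Z\Pi'+\operatorname{Tr}[(\mathbb 1-\Pi')Z]\,\Pi'_0/q$. The latter fixes $\rho'_x$ and does not change the weight on $\Pi'_1$. The composition thus satisfies the hypotheses of Theorem 2(iii) with $\eta=\varepsilon$. By Lemma 4(ii),
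$$c_1\theta^2\le C_{12}\,\varepsilon^{1/32}.$$

Choose $\theta=(2C_{12}/c_1)^{1/2}\varepsilon^{1/64}$, so that this inequality fails. For $\varepsilon$ below a universal $\varepsilon_0$, we have $\theta\le1$ and $c_2/\theta\ge\varepsilon^{-1/65}$. Lemmas 1 and 5 then give $\mathcal N(\gamma,\varepsilon,W)\ge\varepsilon^{-m^2/65}$. This proves the claim with $c=1/(65\cdot384^2)$. ∎

*Proof of Theorem 1(iii).* Choose $q$ levels in each of the two eigenspaces, and let $\Pi$ project onto their span. Then $\Pi\gamma\Pi$ is proportional to $\sigma=\gamma_\Delta\otimes\mathbb 1/q$, which equals $\sigma_\tau$ for all our models. Place $\rho_x=\rho_{a(x,\theta)}$ and $\rho'_x=\rho_{b(x)}$ on the range of $\Pi$.

If $\|x-y\|_2\ge\theta\sqrt m$, Lemma 4(i) and Theorem 2(i) convert $\rho_x$ into $\rho'_y$ by a mixture of unitaries acting trivially on the qubit. Extended by the identity, these unitaries commute with $H$.

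Now suppose that a Gibbs-preserving $\Phi$ satisfies $\|\Phi(\rho_x)-\rho'_x\|_1\le\varepsilon$. By (3),
$$w:=\operatorname{Tr}[(\mathbb 1-\Pi)\Phi(\sigma)]\le2\varepsilon .$$
From $\Phi(\Pi\gamma\Pi)\le\gamma$ we get $\Pi\Phi(\sigma)\Pi\le\sigma$, and hence $\|\Pi\Phi(\sigma)\Pi-\sigma\|_1=w$. Following $\Phi$ by the channel $Z\mapsto\Pi Z\Pi+\operatorname{Tr}[(\mathbb 1-\Pi)Z]\,\sigma$ therefore converts $(\rho_x,\sigma)$ into $(\rho'_x,\sigma)$ with error at most $4\varepsilon$. Theorem 2(ii) and Lemma 4(ii) give
$$c_1\theta^2\le C_{12,\Delta}\,(4\varepsilon)^{1/16}.\tag{9}$$

Take $\theta=\varepsilon^{1/64}$. For $\varepsilon$ below a constant depending only on $\Delta$, inequality (9) fails and $c_2/\theta\ge\varepsilon^{-1/65}$. Lemmas 1 and 5 give the bound as before. The proof of Lemma 1 uses monotonicity only along the conversions $\rho_x\to\rho'_y$, which proves the last assertion. ∎

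## V. Applications

### A. Macroscopic systems

Condition (1) involves only two quantiles of the spectrum. For fixed $\varepsilon$ and $W$, it eventually holds with $n=\lfloor d/4\rfloor$ along any sequence of systems whose spectral interquartile range diverges, whether or not they interact. The simplest example is the following.

**Corollary 1.** *Consider $L$ non-interacting spins with level splitting $\Delta>0$, and fix $0<\varepsilon\le\varepsilon_0$.*

*i) For fixed $W$ and all large $L$, $\ \ln\mathcal N(\gamma,\varepsilon,W)=\Theta(4^L\ln(1/\varepsilon))$, with universal constants.*

*ii) For fixed $0\le w<\Delta$, there is $\lambda>0$ such that $\mathcal N(\gamma,\varepsilon,wL)\ge\exp(e^{\lambda L})$ for all large $L$.*

*Proof.* The levels are binomially distributed, so their interquartile range is of order $\Delta\sqrt L$. This gives (i).

For (ii), choose $0<f<1/2$ with $(1-2f)\Delta>w$, and take $n=\binom L{\lfloor fL\rfloor}$, which is exponential in $L$. Then $E_{d+1-n}-E_n\ge(1-2f)\Delta L$, so (1) holds for large $L$. ∎

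Thus the number of second laws remains doubly exponential even when an extensive amount of work is granted.

### B. Curves and other parametrized families

The Lorenz curve and the Hilbert $\alpha$-divergences of [5] are infinite families with a single real parameter. It is natural to ask how many parameters a complete family needs. Some regularity must be assumed here, since otherwise one parameter can encode many.

We call a family $(M_\vartheta)_{\vartheta\in\Theta}$, with $\Theta\subseteq\mathbb R^P$, *definable* if $(\vartheta,\rho)\mapsto M_\vartheta(\rho)$ is definable in an o-minimal expansion of the real field [23]. By Wilkie's theorem [24], this includes every finite formula built from matrix algebra, eigenvalues, exponentials, logarithms, real powers, and optimization over semialgebraic sets.

**Theorem 3.** *If $H$ has two distinct eigenvalues of multiplicity at least $n\ge192$, every definable, exactly complete family of monotones has $P\ge\lfloor n/192\rfloor^2$ parameters. For every $H$, there is such a family with $d^2-1$ parameters.*

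*Proof.* The family (2) proves the second statement.

For the first, use the states in the proof of Theorem 1(iii), which depend semialgebraically on $(x,\theta)$. By (9) with $\varepsilon=0$, we have $\rho_{a(x,\theta)}\not\to\rho_{b(x)}$ for every $\theta>0$. Completeness and definable choice [23] give a definable map $\vartheta(x,\theta)$ on $\mathcal B_m\times(0,1)$ such that
$$M_{\vartheta(x,\theta)}(\rho_{a(x,\theta)})<M_{\vartheta(x,\theta)}(\rho_{b(x)}).$$
By cell decomposition [23], this map is continuous on a set $\{x\in U,\ 0<\theta<f(x)\}$, with $U$ open and nonempty and $f$ continuous and positive.

Take a closed Euclidean ball in $U$, of radius $r$. Fix $\theta\le2r/\sqrt m$ smaller than the minimum of $f$ on this ball. If $P<m^2$, the Borsuk–Ulam theorem gives antipodal points $x,y$ on its boundary with $\vartheta(x,\theta)=\vartheta(y,\theta)$. But $\|x-y\|_2\ge\theta\sqrt m$, so $\rho_x\to\rho'_y$ and $\rho_y\to\rho'_x$. This contradicts Lemma 1. ∎

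For a thermal qubit together with a large degenerate register, the least number of parameters is therefore $\Theta(d^2)$.

### C. Finite complete sets

The preceding results concern large systems. The next one shows that the two-monotone criterion of [5] has no finite analogue already for three levels, unless the Gibbs state is maximally mixed.

**Theorem 4.** *Let $\gamma>0$ be a Gibbs state on $\mathbb C^d$, with $d\ge2$. A finite, exactly complete set of monotones exists if and only if $d=2$ or $\gamma=\mathbb 1/d$. In all other cases there is $c_\gamma>0$ such that $\mathcal N(\gamma,\varepsilon,0)\ge c_\gamma\,\varepsilon^{-1/2}$ for all small $\varepsilon$.*

*Proof.* For $d=2$, the monotones $D_{\max}(\rho\|\gamma)$ and $D_{\max}(\gamma\|\rho)$ are complete [5, Theorem 3]. For $\gamma=\mathbb 1/d$, the partial sums of the decreasingly ordered eigenvalues are complete, by Uhlmann's theorem.

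In the remaining cases, label the eigenvectors of $\gamma$ so that its eigenvalues satisfy $\gamma_1\le\gamma_2\le\dots\le\gamma_d$. Here $d\ge3$ and $\gamma_1<\gamma_d$. We shall construct targets whose Lorenz curves have a strictly curved envelope, and incoherent sources whose curves pass just below one point of this envelope.

Let $\psi_\phi$ be the projector onto $\cos(\frac\pi4+\phi)|1\rangle+\sin(\frac\pi4+\phi)|d\rangle$, and let
$$\nu_\phi=(1-\eta)|2\rangle\langle2|+\eta\,\frac{\mathbb 1-\psi_\phi}{d-1}.$$
Fix $\eta>0$ so small that
$$\gamma_1\psi_0+\gamma_2\nu_0<\gamma.\tag{10}$$
To see that this is possible, note that $|2\rangle$ is an eigenvector of both sides, on which the inequality holds because $d\ge3$. On its orthogonal complement the inequality holds for small $\eta$, because $\gamma-\gamma_1\psi_0=(\gamma-\gamma_1\mathbb 1)+\gamma_1(\mathbb 1-\psi_0)>0$.

Put $Z_\phi=(1-\phi^2)(\psi_\phi-\nu_\phi)$ and $h(\phi,z)=\operatorname{Tr}(Z_\phi-z\gamma)_+$. Near $(0,0)$, the matrix $Z_\phi-z\gamma$ is invertible with exactly one positive eigenvalue, so $h$ is smooth. Moreover,
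$$h(\phi,0)=1-\phi^2,\qquad\partial_zh(\phi,0)=-\operatorname{Tr}[\gamma\psi_\phi],\qquad\partial_\phi\partial_zh(0,0)=\gamma_1-\gamma_d\ne0 .$$
By the implicit function theorem, $h(\cdot,z)$ has a nondegenerate local maximum at a point $\phi(z)$, with $\phi(0)=0$ and $\phi'(0)\ne0$. Hence there are $\chi,z_0>0$ such that
$$h(\phi(z'),z)\le h(\phi(z),z)-\chi(z-z')^2\qquad\text{for }|z|,|z'|\le z_0.\tag{11}$$

Let $s=\gamma_1/2$, $\zeta=2\varepsilon/s$ and $v=h(\phi(z),z)-\zeta$. For small $z_0$ and $\varepsilon$, the following are states:
$$\rho_z=\gamma+s\big(z\gamma+v|1\rangle\langle1|-(v+z)|2\rangle\langle2|\big),\qquad\rho'_z=\gamma+sZ_{\phi(z)}.$$
The monotone $\rho\mapsto\operatorname{Tr}(\rho-(1+sz)\gamma)_+$ is 1-Lipschitz in trace norm. It equals $sv$ at $\rho_z$ and $sv+2\varepsilon$ at $\rho'_z$. Thus $\rho_z\not\to_{\varepsilon,0}\rho'_z$.

Suppose next that $\chi(z-z')^2\ge\zeta$, and let $Y=Z_{\phi(z')}-z\gamma$. By (11), $r=v-\operatorname{Tr}Y_+\ge0$. Since $\operatorname{Tr}Y=-z$, the operators
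$$\omega_+=\frac{Y_++r\mathbb 1/d}{v},\qquad\omega_-=\frac{Y_-+r\mathbb 1/d}{v+z}$$
are states, and $v\omega_+-(v+z)\omega_-=Y$. They converge uniformly to $\psi_0$ and $\nu_0$ as $z_0,\varepsilon\to0$. By (10), we can fix $z_0$ so that $\gamma-\gamma_1\omega_+-\gamma_2\omega_-\ge0$ for all small $\varepsilon$.

Now measure in the eigenbasis of $\gamma$. Prepare $\omega_+$ on outcome 1, $\omega_-$ on outcome 2, and the state proportional to $\gamma-\gamma_1\omega_+-\gamma_2\omega_-$ otherwise. This channel preserves $\gamma$ and maps $\rho_z$ to $\gamma+s(z\gamma+Y)=\rho'_{z'}$.

Lemma 1, applied to a grid of spacing $\sqrt{\zeta/\chi}$ in $[-z_0,z_0]$, gives the stated bound. The bound diverges as $\varepsilon\to0$, so no finite set is exactly complete. ∎

## VI. Discussion

We have counted the monotones needed to certify single-shot thermodynamic transitions up to a small error. For incoherent states the number is at most $2/\varepsilon$. For general states of a large system with a sufficiently spread spectrum, it is $(1/\varepsilon)^{\Theta(d^2)}$. In this regime, the failure of quantum Lorenz curves to decide convertibility cannot be repaired by a better choice of a few monotones. Families indexed by whole quantum states, such as those of [9,10], have the right size up to the constant in the exponent.

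Several questions remain. We have not optimized $c$ and $\varepsilon_0$, and the values given by our proof are very small. For a fixed nondegenerate Hamiltonian with $d\ge3$ and $\varepsilon\to0$, our results place the exponent of $1/\varepsilon$ only between $1/2$ and $d^2$. Finally, the bounds do not cover catalytic or many-copy transformations [25]. With a correlated catalyst and arbitrarily small error, the free energy alone is complete [26]. It would be interesting to know how the number of second laws falls from doubly exponential to one as the allowed catalyst grows.
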